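# The Bulk Edge Threshold for Detecting Many Communities in Dynamic and Heterogeneous Networks with Unknown Connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic heterogeneous network has a connectivity matrix for each pair of node types at each time point, and usually none of them is known. We ask how much signal is then needed to find common communities efficiently. We consider block models with $n$ nodes, fixed numbers of types and independent snapshots, and $K$ equally likely communities, where $(\log n)^{13}\le K\le n^{1/40}$. Expected degrees are uninformative and much larger than $K^2$, and the normalized connectivity matrices are bounded with convergent joint moments. The Kesten–Stigum quantity is the largest eigenvalue of a tensor operator built from these matrices. Our threshold is instead the edge of the bulk of its spectrum.

If the bulk edge exceeds one, a single polynomial-time algorithm, given only the network and its mean edge densities, correctly classifies a constant fraction of the nodes of some type. It recovers that type exactly when the connectivity matrices have a common, uniformly random orientation. If the bulk edge is below one and the connectivity matrices are any fixed noncommutative polynomials in independent symmetric Gaussian matrices, then no polynomial estimator of degree $K^{1/3}$ correlates with the communities. The threshold is therefore sharp, in the low-degree sense, throughout this class.

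## 1 Introduction

Finding groups of nodes with similar connection patterns is a basic task in network analysis. Many networks contain several types of nodes and are observed repeatedly. A review platform, for example, links users, businesses and categories year after year. Each kind of link may say little about the communities in any one year, so the main question is how to combine them.

Zhang, Zhang and Dai (2022) combine them in a modularity function with one scalar weight for each pair of types. Their consistency theorem concerns the global maximizer and assumes that the sum of the connectivity matrices is assortative. In that case the signal adds up over the $S$ snapshots. Their method needs neither the model parameters nor the number of communities. It is natural to ask how far an efficient method with these two properties can go when the connectivity is arbitrary.

For a single network with fixed $K$, spectral methods reach the Kesten–Stigum threshold without the connectivity matrix (Bordenave, Lelarge and Massoulié, 2018). Low-degree polynomials fail below this threshold, even for growing $K\ll\sqrt n$ (Sohn and Wein, 2025; Chin et al., 2025). For several relations, Kesten–Stigum type thresholds have been attained with known parameters and fixed $K$ (Liu, Mohanty and Raghavendra, 2021; Ma and Nandy, 2023; Gong, Huang and Li, 2026). The closest work on unknown connectivity is that of Lei and Lin (2023) and Lei, Zhang and Zhu (2024). For two communities and $S\to\infty$ layers of unknown sign, it shows that efficient methods gain a factor $\sqrt S$ rather than $S$, up to logarithmic factors and subject to a low-degree conjecture.

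In this paper, we give one formula for the threshold that applies to any fixed arrangement of types and snapshots. The algorithmic half holds for every sequence of connectivity matrices in our regime, and the algorithm is the same for all of them. It replaces the scalar weights of modularity by matrices of bounded size. The matching lower bound holds for all polynomial Gaussian priors. These include connectivity that drifts over time, is partly assortative, or is dependent across edge types. The threshold can lie strictly above the Kesten–Stigum threshold with a fixed number of snapshots.

Several tools come from earlier work. The spectral step extends the Bethe Hessian of Saade, Krzakala and Zdeborová (2014), and enlarging the index set to handle unknown parameters resembles the Kikuchi method of Wein, El Alaoui and Moore (2019). Its analysis uses a Fock space computation in the style of Lehner (1999) and the inequality of Brailovskaya and van Handel (2024). Bandeira et al. (2024) apply related ideas to spiked models. The lower bound starts from the cumulant method of Schramm and Wein (2022), in the dual form of Sohn and Wein (2025). We control the cumulants by a forest expansion, as Rivasseau (2007) does for matrix integrals.

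Section 2 defines the modularity matrix and Section 3 gives the algorithm. Section 4 states the model and the theorems, Section 5 works out examples, and Section 6 discusses limitations. The proofs are in the supplementary materials.

## 2 Community Detection with Matrix-Weighted Modularity

### 2.1 Notation

There are $L$ node types, with $n_a$ nodes of type $a$ and $n$ nodes in total. A *relation* is a time point together with a pair of types whose edges are observed at that time. A relation between two different types gives two opposite *arcs* $e$ and $\bar e$. A relation within a type gives one arc $e=\bar e$. The arc $e$ runs from type $e^-$ to type $e^+$ and has adjacency matrix $A^e$, with $A^{\bar e}=(A^e)^\top$.

A *word* is a sequence $w=e_1\cdots e_t$ of arcs. It is a *meta-path* if $e_i^+=e_{i+1}^-$ for all $i<t$, and is *closed* if also $e_t^+=e_1^-$.

A *system of size $k$* is a family $W=(W_e)$ of real $k\times k$ matrices with $W_{\bar e}=W_e^\top$. We write $W_w=W_{e_1}\cdots W_{e_t}$. For two systems, define the symmetric matrix
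$$
\mathcal T(W,W')=\sum_e E_{e^-e^+}\otimes W_e\otimes W'_e ,
$$
where $E_{ab}$ are the $L\times L$ matrix units. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 2.2 Modularity matrix

Let $p_e$ be the mean edge probability of arc $e$, and put
$$
Y^e_{ij}=\frac{A^e_{ij}-p_e}{\sqrt{p_e(1-p_e)}},\qquad \theta_e=(n_{e^-}n_{e^+})^{-1/4},
$$
with $Y^e_{ii}=0$ within a type. For a system $W$ of size $k$, the *modularity matrix* $\mathcal M_W$ acts on $\bigoplus_a\mathbb R^k\otimes\mathbb R^{n_a}$. Its $(a,b)$ block is
$$
\sum_{e^-=a,\;e^+=b}W_e\otimes\theta_eY^e .
$$
For $k=1$ this is a weighted sum of observed minus expected adjacency matrices, as in ordinary modularity. Let $\mathcal D_W$ be block diagonal with blocks $\sum_{e^-=a}\sqrt{n_{e^+}/n_a}\,W_eW_e^\top\otimes I$, and define
$$
\mathcal H_W=I+\mathcal D_W-\mathcal M_W .
$$
A vector in this space consists of $k$ vectors in $\mathbb R^{n_a}$ for each type $a$. We call these its *slices*.

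## 3 Spectral Algorithm

Let $J=\lceil\log n\rceil$. Fix an enumeration of all systems with rational entries in which the $j$th system has size at most $j$ and entries of at most $j$ digits.

**Algorithm 1.**

**Input:** the matrices $A^e$ and the densities $p_e$.

**Step 1.** Split the nodes of each type into $J$ nearly equal parts. For each pair of indices in $[J]$, run Steps 2 and 3. In this run, those two parts of every type are the *test* nodes, a third part gives the *reference* nodes, and the rest form the *core*.

**Step 2.** For each of the first $J$ systems $W$, restrict $\mathcal H_W$ to the core and take the eigenvectors of its $\lfloor n^{1/10}\rfloor$ smallest eigenvalues. Let $F_b$ have orthonormal columns spanning all their slices of type $b$. Write $F_b(j)$ for its $j$th row, as a column vector.

**Step 3.** Assign the core nodes independently and uniformly to classes $1,\dots,2J$. For a node $i$ of type $a$ outside the core, form the stacked vector
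$$
y_i^t=\Big(2J\sum_{j\in\text{class }t}Y^e_{ij}F_{e^+}(j)\Big)_{e:\,e^-=a}.
$$
Let $\Sigma_a$ be the average of $y_i^1(y_i^2)^\top$ over the reference nodes of type $a$. For test nodes $i,i'$ of type $a$, put
$$
T_{ii'}=\operatorname*{median}_{t\in[J]}\;(y_i^{2t-1}-y_{i'}^{2t-1})^\top\Sigma_a\,(y_i^{2t}-y_{i'}^{2t}).
$$
Link $i$ and $i'$ if $T_{ii'}\le\|\Sigma_a\|_F^{3/2}$. Each pair is decided by the first run in which both are test nodes.

**Step 4.** Within each type, choose an unassigned node as a pivot and make a cluster of it and all unassigned nodes linked to it. Repeat until no node is left.

**Output:** a partition of the nodes of each type.

**Remark 1 (choice of weights).** The algorithm does not try to identify the best system. We show that one fixed system gives informative slices. The others add uninformative directions, which $\Sigma_a$ suppresses.

**Remark 2 (time complexity).** The main cost is $O(J^3)$ eigendecompositions of matrices of order at most $Jn$. The exponent does not depend on the distance from the threshold. The value of $n$ at which the guarantees begin does depend on it and may be very large.

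## 4 The Threshold

Put $r=K-1$. Fix $\phi_1,\dots,\phi_K\in\mathbb R^r$ with $\langle\phi_y,\phi_{y'}\rangle=K\,1(y=y')-1$. Then $\sum_y\phi_y=0$ and $K^{-1}\sum_y\phi_y\phi_y^\top=I$.

**Dynamic heterogeneous block model with many communities**

1. The labels $c_i$ are independent and uniform on $[K]$, and are common to all snapshots.

2. Given the labels, edges are independent. For a system $B$ of size $r$,
$$
\mathbb P(A^e_{ij}=1\mid c)=p_e+\sqrt{p_e(1-p_e)}\;\theta_e\,\phi_{c_i}^\top B_e\phi_{c_j}.
$$

3. The types and relations are fixed, and each $n_a/n$ has a positive limit. Moreover,
$$
(\log n)^{13}\le K\le n^{1/40},\qquad p_e\le\tfrac12,\qquad np_e/K^2\to\infty,\qquad \max_e\|B_e\|=O(1).
$$

4. For every word $w$, the limit $\tau(w)=\lim_n r^{-1}\operatorname{Tr}B_w$ exists.

Every connectivity matrix whose rows and columns all average to $p_e$ has the form in Assumption 2. Thus we consider the model of Zhang, Zhang and Dai (2022) with temporal parameter $\alpha=0$ and uninformative degrees, without their assortativity condition. Every bounded sequence of systems satisfies Assumption 4 along a subsequence.

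The Kesten–Stigum quantity is $\rho_{\rm KS}=\|\mathcal T(B,B)\|$. For one relation it equals $\|B_e\|^2$, the usual signal-to-noise ratio (Decelle et al., 2011). Since
$$
\operatorname{Tr}\mathcal T(B,B)^t=\sum_{w\text{ closed},\,|w|=t}(\operatorname{Tr}B_w)^2,
$$
the empirical spectral distribution of $\mathcal T(B,B)$ converges. The right endpoint of the support of the limit is the *bulk edge*
$$
\rho_{\rm b}=\lim_{t\to\infty}\Big(\sum_{w\text{ closed},\,|w|=2t}\tau(w)^2\Big)^{1/(2t)} .
$$
If $t\to\infty$ is taken at fixed $n$, the same expression gives $\rho_{\rm KS}$. In particular, $\rho_{\rm b}\le\liminf\rho_{\rm KS}$.

The *accuracy* of a partition of one type is the fraction of its nodes that are classified correctly under the best one-to-one matching of clusters with communities.

**Theorem 1.** *Suppose that Assumptions 1–4 hold and $\rho_{\rm b}>1$. There are a type $a$ and a constant $c_0>0$ such that the following statements hold with probability tending to one.*

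*(i) The output of Algorithm 1 on type $a$ has accuracy at least $c_0$.*

*(ii) If every $B_e$ is replaced by $OB_eO^\top$, where $O$ is one Haar orthogonal matrix, then Algorithm 1 recovers the communities of type $a$ exactly.*

*(iii) In the setting of (ii), suppose that the relations with $\tau(e\bar e)>0$ connect all the types. Given $a$ and these relations, the communities of all types can be recovered exactly in polynomial time.*

For the converse we need a distribution on $B$. Let $G=(G_1,\dots,G_d)$ be independent $N\times N$ matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/N$. Let $P_e$ be fixed noncommutative polynomials with real $h\times h$ matrix coefficients such that $P_{\bar e}(G)=P_e(G)^\top$. A *polynomial prior* has $r=hN$ and
$$
B_e=O\,P_e(G)\,O^\top ,
$$
where $G$ is conditioned on $\max_j\|G_j\|\le3$ and $O$ is an independent Haar orthogonal matrix. By asymptotic freeness, Assumption 4 holds almost surely. The limit $\tau$ is that of $P(s)$ for a free semicircular family $s$, so $\rho_{\rm b}$ is deterministic.

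**Theorem 2.** *Suppose that Assumptions 1–3 hold, that $B$ has a polynomial prior, and that $\rho_{\rm b}<1$. For all large $n$, all distinct nodes $u,v$ of the same type, and every nonconstant polynomial $f$ of degree at most $K^{1/3}$ in the adjacency entries,*
$$
\big|\operatorname{corr}\big(f(A),\,1(c_u=c_v)\big)\big|\le n^{-1/4}.
$$

The polynomial $f$ may depend on $K$ and on the prior. Its permitted degree exceeds $(\log n)^4$, while spectral methods typically correspond to degree $O(\log n)$. For each polynomial prior, the two theorems give a transition at $\rho_{\rm b}=1$, from vanishing low-degree correlation to efficient exact recovery of at least one type.

**Remark 3 (the obstruction is computational).** Take a random orientation as in Theorem 1(ii), an arc with $\tau(e\bar e)>0$, and any value of $\rho_{\rm b}$. By concentration on the sphere, rows of the edge probability matrix that belong to different communities of type $e^-$ have squared distance at least $cp_eK$. The least squares block estimator has squared Frobenius error $O(p_e(K^2+n\log K))$ (Gao et al., 2016, Corollary 3.2). Exact $K$-means on its rows keeps this order of error. Hence all but $O(n\log K/K)$ nodes have a center within a third of the separation from their true row. All but $o(K)$ communities therefore have a center of their own, and at most $o(K)$ have more than one. Thus exhaustive search attains accuracy $1-o(1)$ on type $e^-$.

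## 5 Examples

### 5.1 Commuting connectivity

Let $L=1$ and suppose that $B_1,\dots,B_S$ commute, with joint eigenvalues $\beta_1,\dots,\beta_r\in\mathbb R^S$. The eigenvalues of $\mathcal T(B,B)$ are $\langle\beta_i,\beta_j\rangle$. Hence $\rho_{\rm b}$ is the maximum of $|\beta|^2$ over the support of the limiting distribution of the $\beta_i$. In the absence of outliers, Algorithm 1 reaches the Kesten–Stigum threshold. For planted partitions, $B_s=\sqrt{\mu_s}\,I$ and $\rho_{\rm b}=\sum_s\mu_s$, so the signal adds up over time.

### 5.2 Connectivity that drifts over time

Let $L=1$ and $B_s=\sqrt\mu\sum_j(R^{1/2})_{sj}G_j$, where $R$ is an $S\times S$ correlation matrix with eigenvalues $\lambda_j$. Testing $\mathcal T(B,B)$ on the identity matrix gives $\rho_{\rm KS}\ge(1-o(1))\mu S$. In contrast, $\rho_{\rm b}=\mu\|\sum_j\lambda_j\,s_j\otimes s_j\|$, and
$$
2\mu\|R\|_F\le\rho_{\rm b}\le2\mu\big(\|R\|_F+\|R\|\big).
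$$
For the lower bound, keep only the terms of the moments in which both tensor factors use the same noncrossing pairing. For the upper bound, write $s_j$ as a creation plus an annihilation operator, in each factor in turn.

For $R=I$ and $S\ge8$, the range $1/S<\mu<1/(2\sqrt S+2)$ lies above the Kesten–Stigum threshold and is low-degree hard. For $R_{ss'}=\omega^{|s-s'|}$ with fixed $0\le\omega<1$, we get $\rho_{\rm b}\sim2\mu\sqrt{S(1+\omega^2)/(1-\omega^2)}$ as $S\to\infty$. Persistence of the connectivity therefore lowers the signal required.

### 5.3 Unknown correspondence between types

Let $L$ be arbitrary and let each $B_e$ be $\sqrt{\mu_e}$ times an orthogonal matrix. This covers the case in which every relation pairs communities by its own unknown permutation. A meta-path that reduces to the empty word by cancelling pairs $e\bar e$ has $\tau(w)^2=\prod_i\mu_{e_i}$. So $\rho_{\rm b}$ is at least the spectral radius of the universal covering tree of the graph of relations, weighted by $\mu_e$. For $S\ge2$ equally strong snapshots of a user–business network, Theorem 1 applies whenever $2\mu\sqrt{S-1}>1$, whatever the permutations are.

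## 6 Discussion

Operator norms of the form $\|\sum_ex_e\otimes x_e\|$ are classical tests of amenability (Kesten, 1959; Pisier, 2003). The results above give them a statistical meaning: they measure the signal that can be collected using weights of bounded size.

Theorem 2 concerns low-degree polynomials, so it is evidence for hardness rather than a bound on all efficient algorithms. It is proved only for polynomial priors, whereas Theorem 1 needs no prior. It would be interesting to characterize the limits $\tau$ for which some hard prior exists. We have not treated bounded degrees, temporally dependent edges, or the critical case $\rho_{\rm b}=1$.

# Supplementary Materials

Constants $c,C>0$ do not depend on $n$ and may change from line to line. By Assumption 3, uniformly over edges and labels,
$$
\mathbb E(Y^e_{ij}\mid c)=\theta_e\phi_{c_i}^\top B_e\phi_{c_j},\qquad \operatorname{var}(Y^e_{ij}\mid c)=1+o(1). \tag{S1}
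$$

## S1 Proof of Theorem 1

"With high probability" means with probability $1-O(n^{-c})$. Such statements hold simultaneously for all $O(J^2)$ runs, so we fix one run until the last subsection.

### S1.1 Existence of good weights

**Lemma S1.** *There are $k$ and $c_1,C_1>0$ with the following property. For every small $\epsilon>0$, some rational system $W$ of size $k$ satisfies*
$$
\max_e\|W_e\|\le C_1,\qquad \|\mathcal T(W,W)\|\le1-c_1,
$$
*and the limiting spectral distribution of $\mathcal T(W,B)$ gives mass at least $c_1\epsilon$ to $(1-\epsilon,1+\epsilon)$.*

*Proof.* The limit $\tau$ extends to a positive trace on real noncommutative polynomials in the arcs. The GNS construction gives bounded operators $x_e$ on a real Hilbert space $\mathfrak H$, with $x_{\bar e}=x_e^*$ and joint moments $\tau$. The trace is faithful on the $C^*$-algebra they generate, and products of faithful traces are faithful on spatial tensor products. Consequently,
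$$
\rho_{\rm b}=\|\mathcal T(x,x)\|. \tag{S2}
$$
Likewise, for any fixed system $W$, the limiting spectral distribution of $\mathcal T(W,B)$ has support equal to the spectrum of $\mathcal T(W,x)$.

Let $W^0_e$ be the compression of $x_e$ to a finite-dimensional subspace of $\mathfrak H$. By (S2), a large enough subspace gives $\rho_0:=\|\mathcal T(W^0,W^0)\|>1$. This matrix is a compression of $\mathcal T(W^0,x)$, so $\|\mathcal T(W^0,x)\|\ge\rho_0$. After replacing $W^0$ by $-W^0$ if necessary, the limiting spectral distribution of $\mathcal T(W^0,B)$ gives positive mass to an interval $[\rho_0^{3/4},C]$.

By the pigeonhole principle, it gives mass at least $c\epsilon$ to $(\mu-\epsilon/2,\mu+\epsilon/2)$ for some $\mu$ in that interval. Also,
$$
\|\mathcal T(W^0/\mu,W^0/\mu)\|\le\rho_0^{-1/2}<1 .
$$
Take for $W$ a sufficiently close rational approximation of $W^0/\mu$, and apply Weyl's inequality. ∎

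Fix such a $W$, with $\epsilon$ to be chosen in Section S1.4. For large $n$, it is among the first $J$ systems. Put $\mathcal S=\mathcal T(W,B)$, and let $\Pi_0$ be its spectral projection on $(1-\epsilon,1+\epsilon)$.

The matrix $\Pi_0$ has $Lk$ diagonal blocks of size $r$, indexed by $(a,j)\in[L]\times[k]$. The normalized spectral measure of $\mathcal S$ on each block converges, because its moments do. Hence for some fixed $(a,j_0)$ and all large $n$, the corresponding block $\Lambda$ satisfies
$$
0\preceq\Lambda\preceq I,\qquad \operatorname{Tr}\Lambda\ge10\gamma K,\qquad \gamma=c_1\epsilon/20. \tag{S3}
$$
This is the type $a$ in the theorem. The matrix $\Lambda$ does not depend on the labels, the edges or the run.

### S1.2 The noise matrix

Let $U_b$ have rows $\phi_{c_j}^\top/\sqrt{n_b}$, indexed by the core nodes of type $b$, and put $\mathcal U=\bigoplus_bI_k\otimes U_b$. For any fixed set of $m$ nodes,
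$$
\mathbb E\Big\|m^{-1}\sum_j\phi_{c_j}\phi_{c_j}^\top-I\Big\|_F^2\le r^2/m .
$$
Thus, with high probability, $\|\mathcal U^\top\mathcal U-I\|=o(1)$, and the norm in this display is at most $n^{-1/3}$ for each reference set. Also, each community has $(1+o(1))n_b/K$ nodes of type $b$. We condition on such labels.

On the core, write $\mathcal Z=\mathcal M_W-\mathbb E\mathcal M_W$ and $\mathcal N=I+\mathcal D_W-\mathcal Z$. By (S1),
$$
\mathcal H_W=\mathcal N-\mathcal U\mathcal S\mathcal U^\top+o(1) \tag{S4}
$$
in operator norm. The error comes from the omitted diagonal entries and is $O(r/n)$.

We use the following result of Brailovskaya and van Handel (2024, Theorem 2.14 in the arXiv version). Let $X=X_0+\sum_\iota Z_\iota$ be symmetric of order $m$, with $X_0$ deterministic and the $Z_\iota$ independent, symmetric and centered, with $\|Z_\iota\|\le R$. Let $\sigma^2=\|\mathbb E(X-X_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries. Let $X_{\rm free}$ be the matrix of semicircular elements with the same mean and covariance. With probability at least $1-2me^{-t}$, the spectrum of $X$ lies within distance
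$$
C\big(v^{1/2}\sigma^{1/2}(\log m)^{3/4}+vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt\big)
$$
of the spectrum of $X_{\rm free}$.

For $\mathcal Z$, there is one summand for each relation and pair of nodes. We have $\sigma=O(1)$, $v^2=O(1/n)$ and $R=O(\max_e(np_e)^{-1/2})=o(1/K)$. Taking $t=C\log n$, the distance is $o(1)$ with high probability.

**Lemma S2.** *There is $\delta>0$, independent of $\epsilon$, such that with high probability*
$$
\mathcal N\succeq2\delta I,\qquad \|\mathcal U^\top\mathcal N^{-1}\mathcal U-I\|\le\epsilon .
$$

*Proof.* Let $\eta(X)=\mathbb E[\mathcal ZX\mathcal Z]$. If $X=\bigoplus_bX_b\otimes I$, only products of an arc with its reverse contribute to this expectation. By (S1), $\eta(X)=\eta_0(X)+o(\|X\|)$, where
$$
\eta_0(X)_b=\sum_{e^-=b}\sqrt{n_{e^+}/n_b}\;W_eX_{e^+}W_e^\top .
$$
In particular, $\eta_0(I)=\mathcal D_W$. After the substitution $X_b\mapsto\sqrt{n_b}X_b$, the map $\eta_0$ has matrix $\mathcal T(W,W)$. Therefore $\|\eta_0^j(I)\|\le C(1-c_1)^j$. For a fixed $j$ independent of $\epsilon$, it follows that $\|\eta^j(I)\|\le1/4$ when $n$ is large.

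Represent $\mathcal Z_{\rm free}=\mathcal C+\mathcal C^*$ on the full Fock space. Here $\mathcal C=\sum_\iota M_\iota\otimes\ell_\iota$, the $M_\iota$ are deterministic symmetric matrices, and $\ell_\iota^*\ell_{\iota'}=1(\iota=\iota')$. Then $\mathcal C^*X\mathcal C=\eta(X)$ for every deterministic $X$. Thus $\|\mathcal C^j\|^2=\|\eta^j(I)\|\le1/4$, and $\|(I-\mathcal C)^{-1}\|\le C$. Moreover,
$$
\mathcal N_{\rm free}=(I-\mathcal C)^*(I-\mathcal C)+o(1).
$$
So $\mathcal N_{\rm free}\succeq3\delta I$ for a constant $\delta$, and the concentration result gives the first claim.

Next,
$$
\|\mathcal U^\top\mathcal C\|^2=\|\eta(\mathcal U\mathcal U^\top)\|\le v^2\operatorname{Tr}(\mathcal U\mathcal U^\top)=O(r/n).
$$
Hence $\mathcal U^\top(I-\mathcal C)^{-1}=\mathcal U^\top+o(1)$, and $\mathcal U^\top\mathcal N_{\rm free}^{-1}\mathcal U=I+o(1)$.

To transfer this to $\mathcal N$, consider
$$
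\mathcal L_z=\begin{pmatrix}\mathcal N&\mathcal U\\ \mathcal U^\top&(1+z)I\end{pmatrix},\qquad \epsilon\le|z|\le1+1/\delta .
$$
Its free version has Schur complement $zI+o(1)$, so the inverse of the free version has norm at most a constant $C_\epsilon$. For each fixed $z$, the concentration result gives $\|\mathcal L_z^{-1}\|\le2C_\epsilon$ with high probability. The lower right block of $\mathcal L_z^{-1}$ is $((1+z)I-\mathcal U^\top\mathcal N^{-1}\mathcal U)^{-1}$. So $\mathcal U^\top\mathcal N^{-1}\mathcal U$ has no eigenvalue within $1/(2C_\epsilon)$ of $1+z$. Its spectrum lies in $[0,1/\delta]$, and a finite grid of values of $z$ proves the second claim. ∎

### S1.3 The pairwise statistic

Let $\Gamma$ be the matrix with $r$ columns obtained by stacking
$$
\theta_e\sqrt{n_{e^+}}\;F_{e^+}^\top U_{e^+}B_e^\top
$$
over the arcs with $e^-=a$. Then $\|\Gamma\|\le C$.

**Lemma S3.** *There are $c_2,C_2>0$, independent of $\epsilon$, such that with high probability*
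$$
|\Gamma z|\ge c_2\sqrt{z^\top\Lambda z}-C_2\epsilon|z|\qquad\text{for all }z\in\mathbb R^r. \tag{S5}
$$

*Proof.* Let $\Pi$ be the spectral projection of $\mathcal H_W$ on $(-\infty,\delta]$. By (S4) and Lemma S2, its rank is at most $Lkr<n^{1/10}$. So all slices of vectors in its range lie in the column spaces of the $F_b$.

Let $\zeta$ have $z$ in block $(a,j_0)$ and zeros elsewhere. Put $\psi=\Pi_0\zeta$, so that $|\psi|^2=z^\top\Lambda z$ and $|\mathcal S\psi-\psi|\le\epsilon|\psi|$. For $g=\mathcal N^{-1}\mathcal U\psi$, Lemma S2 and (S4) give
$$
|g|\le C|\psi|,\qquad |\mathcal U^\top g-\psi|\le\epsilon|\psi|,\qquad |\mathcal H_Wg|\le C\epsilon|\psi| .
$$
The last bound implies $|g-\Pi g|\le C\epsilon|\psi|$. Therefore
$$
\langle\mathcal U\mathcal S\zeta,\Pi g\rangle=\langle\zeta,\mathcal S\mathcal U^\top\Pi g\rangle\ge|\psi|^2-C\epsilon|z||\psi| .
$$
Each slice of $\mathcal U\mathcal S\zeta$ is a linear combination, with bounded coefficients, of the vectors $U_{e^+}B_e^\top z$ with $e^-=a$. The slices of $\Pi g$ lie in the column spaces of the $F_b$. Hence the left side is at most $C|\Gamma z||\psi|$, which proves (S5). ∎

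**Lemma S4.** *Suppose that each $F_b$ has at most $n^{1/8}$ orthonormal columns and depends only on the labels and the edges inside the core. With high probability, $\|\Sigma_a-\Gamma\Gamma^\top\|_F\le n^{-1/4}$ and, for all test nodes $i,i'$ of type $a$,*
$$
\Big|T_{ii'}-\big|\Gamma^\top\Gamma(\phi_{c_i}-\phi_{c_{i'}})\big|^2\Big|\le2r^{2/3}.
$$

The matrices in Step 2 qualify, since they have at most $J^2n^{1/10}$ columns.

*Proof.* Condition on the labels, the $F_b$ and the classes. The vectors $y_i^t$ are independent. Their covariance matrices are at most $CJ^2I$, and their means have the form $\Gamma_t\phi_{c_i}$. Averaging over the random classes,
$$
\mathbb E\Gamma_t=\Gamma,\qquad \mathbb E\|\Gamma_t-\Gamma\|_F^2\le CJn^{1/8}r/n .
$$
So $\max_t\|\Gamma_t-\Gamma\|_F\le n^{-1/3}$ with high probability.

The conditional mean of $\Sigma_a$ is then within $Cn^{-1/3}$ of $\Gamma\Gamma^\top$ in Frobenius norm. The sum of the variances of its entries is at most $C(J/n)(J^2n^{1/8})^2$. Chebyshev's inequality gives the first claim. In particular, $\|\Sigma_a\|\le C$ and $\|\Sigma_a\|_F^2\le Cr$.

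Now condition on $\Sigma_a$ as well, and put $\Delta=\phi_{c_i}-\phi_{c_{i'}}$. The $J$ terms in the median are independent. Each has mean $|\Gamma^\top\Gamma\Delta|^2+O(rn^{-1/4})$ and variance at most
$$
C\big(J^2|\Delta|^2+J^4\|\Sigma_a\|_F^2\big)\le CJ^4r .
$$
Each term deviates from its mean by more than $r^{2/3}$ with probability $O(J^4r^{-1/3})=o(1)$. The probability that at least half of them do so is at most $2^Jo(1)^{J/2}=o(n^{-3})$. A union bound over pairs completes the proof. ∎

### S1.4 Completion of the proof

Since $\gamma$ is a constant multiple of $\epsilon$, we may fix $\epsilon$ so small that $c_2\sqrt\gamma\ge4C_2\epsilon$. Summing the square of (S5) over an orthonormal basis and using (S3) gives $\|\Gamma\|_F^2\ge cr$. Hence $\|\Sigma_a\|_F^2\asymp r$, and the cutoff in Step 3 is of order $r^{3/4}$.

Write $|z|_\Lambda^2=z^\top\Lambda z$. If $\Delta=\phi_y-\phi_{y'}$ has $|\Delta|_\Lambda^2\ge\gamma K$, then $|\Delta|^2=2K$ and (S5) give $|\Gamma\Delta|^2\ge cK$. It follows that
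$$
|\Gamma^\top\Gamma\Delta|^2\ge|\Gamma\Delta|^4/|\Delta|^2\ge cK .
$$
By Lemma S4, the following hold with high probability for all pairs of nodes of type $a$:

(a) Nodes with the same label are linked.

(b) Linked nodes have labels $y,y'$ with $|\phi_y-\phi_{y'}|_\Lambda<\sqrt{\gamma K}$.

*Proof of (i).* Call a label $y$ *good* if $|\phi_y|_\Lambda^2\ge9\gamma K$. The average of $|\phi_y|_\Lambda^2$ over $y$ is $\operatorname{Tr}\Lambda$, and each value is at most $K$. By (S3), at least $\gamma K$ labels are good.

If $y$ is good and $|\phi_y-\phi_{y'}|_\Lambda<2\sqrt{\gamma K}$, then $\phi_y^\top\Lambda\phi_{y'}\ge3\gamma K$. Since
$$
\sum_{y'}(\phi_y^\top\Lambda\phi_{y'})^2=K|\Lambda\phi_y|^2\le K^2,
$$
there are at most $\gamma^{-2}$ such labels $y'$.

By (a), distinct pivots have distinct labels. By (b), a good community therefore meets at most $\gamma^{-2}$ clusters, and one of these contains at least a fraction $\gamma^2$ of it. Again by (b), a cluster meets at most $\gamma^{-2}$ good communities. Thus at least $\gamma^3K$ communities can be matched to distinct clusters that contain a fraction $\gamma^2$ of them. The accuracy is at least $\gamma^5/2$.

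*Proof of (ii).* Conjugating $B$ by $O$ replaces $\Lambda$ by $O\Lambda O^\top$ and leaves $\tau$ unchanged. For $\Delta=\phi_y-\phi_{y'}\ne0$, the variable $\Delta^\top O\Lambda O^\top\Delta$ has mean at least $20\gamma K$. By concentration on the sphere, it exceeds $\gamma K$ except with probability $e^{-cK}$. After a union bound over pairs of labels, (a) and (b) say that two nodes are linked exactly when their labels agree.

*Proof of (iii).* Suppose that type $b$ has been recovered exactly, and that $e$ is an arc into $b$ with $\tau(e\bar e)>0$. Run Steps 3 and 4 for type $e^-$ using only the arc $e$. Take $F_b$ to span the indicators of the recovered communities on the core. With probability tending to one, this agrees with the procedure that uses the true indicators, to which Lemma S4 applies.

The column space of $F_b$ then contains that of $U_b$, so $|\Gamma z|\ge c|B_e^\top z|$. This is (S5) with no error term and with $\Lambda=B_eB_e^\top/\|B_e\|^2$, whose trace is at least $cK$. The proof of (ii) now recovers type $e^-$. At most $L-1$ repetitions recover all types. ∎

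## S2 Proof of Theorem 2

Put $D=\lfloor K^{1/3}\rfloor$ and $\chi=\langle\phi_{c_u},\phi_{c_v}\rangle=K\,1(c_u=c_v)-1$. Then $\mathbb E\chi=0$ and $\mathbb E\chi^2=r$. It suffices to prove
$$
|\mathbb E f\chi|\le n^{-1/4}(\mathbb Ef^2)^{1/2}
$$
for every $f$ of degree at most $D$. We condition on $O$ and absorb it into the vectors $\phi_y$, so that $B=P(G)$. Our bounds are uniform in $O$, and Jensen's inequality removes the conditioning.

### S2.1 Reduction to cumulants

Index the possible edges by $\iota$, consisting of a relation and a pair of nodes. Let $X_\iota$ and $V_\iota$ be the mean and variance of $Y_\iota$ given $(c,G)$, and put $\xi_\iota=(Y_\iota-X_\iota)/V_\iota$. For a set $\beta$ of indices, a superscript $\beta$ denotes the product over $\beta$. Let $\kappa_\beta$ be the joint cumulant of $\chi$ and $(X_\iota)_{\iota\in\beta}$, and define
$$
\Psi=\sum_{|\beta|\le D}\kappa_\beta\,\xi^\beta .
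$$
Conditional independence gives $\mathbb E(Y^\alpha\xi^\beta\mid c,G)=1(\beta\subseteq\alpha)X^{\alpha\setminus\beta}$. By the moment–cumulant relation, for $|\alpha|\le D$,
$$
\mathbb E[Y^\alpha\Psi]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb EX^{\alpha\setminus\beta}=\mathbb E[\chi X^\alpha]=\mathbb E[\chi Y^\alpha].
$$
The $Y^\alpha$ span the polynomials of degree at most $D$, so $\mathbb Ef\chi=\mathbb Ef\Psi$. The $\xi^\beta$ are orthogonal, and (S1) gives
$$
\mathbb E\Psi^2\le\sum_{|\beta|\le D}(1+o(1))^{|\beta|}\kappa_\beta^2. \tag{S6}
$$
We will show that this sum is $o(n^{-1/2})$.

### S2.2 Two independent copies of the connectivity

In this subsection and the next, $G$ is not conditioned unless stated otherwise. Let $G'$ be an independent copy of $G$, and put $B'=P(G')$.

**Lemma S5.** *There is $\varrho<1$ such that $\mathbb E\|\mathcal T(B,B')\|^j\le\varrho^{2j}$ for all $j\le2D$ and all large $n$.*

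*Proof.* We use the strong convergence theorem of Chen, Garza-Vargas and van Handel (2024, Theorem 1.1). For polynomials $P_N$ of bounded degree with matrix coefficients of dimension $e^{o(N)}$, it gives $\|P_N(G)\|\le(1+o(1))\|P_N(s)\|$ with probability tending to one. Applied conditionally on $G'$, it gives
$$
\|\mathcal T(B,B')\|\le(1+o(1))\|\mathcal T(P(s),B')\| .
$$
Strong convergence of $G'$ and exactness of the $C^*$-algebra generated by $s$ bound the right side by $\|\mathcal T(P(s),P(s))\|+o(1)$. By (S2), this equals $\rho_{\rm b}+o(1)$. For complex Gaussian matrices, this tensor convergence was first proved by Belinschi and Capitaine (2022).

The event that all $G_j,G_j'$ have norm at most $3$ has probability at least $1-e^{-cN}$. On this event, $\|\mathcal T(B,B')\|$ is a $CN^{-1/2}$-Lipschitz function of the underlying standard Gaussian variables. Fix $\rho_{\rm b}<\rho_1<\varrho^2<1$. Gaussian concentration, applied to a Lipschitz extension, gives
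$$
\mathbb P(\|\mathcal T(B,B')\|>\rho_1)\le e^{-cN}.
$$
We also have $\mathbb E\|G_i\|^j\le C^j$ for $j\le N$. By Cauchy–Schwarz,
$$
\mathbb E\|\mathcal T(B,B')\|^{2D}\le\rho_1^{2D}+C^De^{-cN/2}\le\varrho^{4D}.
$$
Jensen's inequality gives the lower moments. ∎

### S2.3 Cumulants of traces

Fix $q\ge1$, $m\ge0$, and positive lengths for $q$ meta-paths $w_1,\dots,w_q$ and $m$ closed meta-paths $w'_1,\dots,w'_m$. Let the total length be $t\le D$. Fix indices $y_i,z_i\in[r]$ and a partition of $[q]$ into nonempty blocks. Let $\kappa(\mathbf w)$ be the joint cumulant of the following variables:

- for each block, the product of the entries $(B_{w_i})_{y_iz_i}$ over that block;
- the traces $\operatorname{Tr}B_{w'_1},\dots,\operatorname{Tr}B_{w'_m}$.

**Lemma S6.** *Summing over all meta-paths of the given lengths,*
$$
\Big(\sum_{\mathbf w}\kappa(\mathbf w)^2\Big)^{1/2}\le(CD^2)^{q+m}N^{-m}\varrho^t .
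$$
*The same bound holds when $G$ is conditioned on $\max_j\|G_j\|\le3$.*

*Proof.* We use the tree formula for Gaussian cumulants (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995). If $f_1,\dots,f_b$ are polynomials in a centered Gaussian vector $G$ with covariance $\Xi$, then
$$
\kappa(f_1,\dots,f_b)=\sum_{\mathbb T}\int_{[0,1]^{\mathbb T}}\mathbb E\Big[\prod_{\{i,j\}\in\mathbb T}\langle\nabla_i,\Xi\nabla_j\rangle\prod_if_i(G^{i})\Big]\,d\lambda .
$$
The sum is over trees on $[b]$, and $\nabla_i$ differentiates in $G^i$. The $G^i$ are jointly Gaussian and each has the law of $G$. The covariance between $G^i$ and $G^j$ is $\Xi$ times the minimum of $\lambda$ on the tree path from $i$ to $j$.

*Expansion.* In our case the tree has $\nu$ edges, where $m\le\nu<q+m$. Each tree edge selects a GOE factor in each of two different variables. It replaces the corresponding pair of entries by the covariance
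$$
N^{-1}(\delta_{i_1i_3}\delta_{i_2i_4}+\delta_{i_1i_4}\delta_{i_2i_3}).
$$
Expand the result by fixing the following data:

- for each tree edge, the two positions in the words at which it acts;
- at each such position, the arc, the monomial of $P_e$ and the selected factors;
- for each tree edge, one of the two terms of the covariance;
- the types and the $\mathbb R^h$ indices on both sides of each such position and at the ends of each word.

There are at most $(CD^2)^{q+m}$ choices. What remains free in $\mathbf w$ is a collection of *segments*, each a meta-path with prescribed length and end types. Their total length is between $t-2\nu$ and $t$.

*Form of one term.* In the $\mathbb R^N$ indices, each entry $(B_{w_i})_{y_iz_i}$ is a chain of matrix products, and each trace is a loop. Contracting a loop with a different loop gives one loop. Contracting a loop with a chain gives one chain. Contracting two different chains gives two chains. Since the contractions follow a tree, no chain or loop is ever contracted with itself. Since the tree is connected and $q\ge1$, no loop survives.

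Each term is therefore the expectation of a variable $Z_{\mathbf w}$ equal to $N^{-\nu}$, times a coefficient of size at most $C^\nu$, times a product of $q$ matrix entries. These are entries of products of $N\times N$ matrices. At most $C\nu$ of the factors are single GOE matrices. The others are $N\times N$ blocks of the matrices $P(G^i)_w$, possibly transposed, with each segment $w$ occurring exactly once.

*Summation over segments.* Let $Z'_{\mathbf w}$ be computed from an independent copy $(G'^i)$ of the whole family $(G^i)$. Then
$$
\sum_{\mathbf w}(\mathbb EZ_{\mathbf w})^2=\mathbb E\sum_{\mathbf w}Z_{\mathbf w}Z'_{\mathbf w}.
$$
The product $Z_{\mathbf w}Z'_{\mathbf w}$ is the same expression with each matrix factor replaced by its tensor product with its copy. Summing over a segment of length $l$ produces a submatrix of $\mathcal T(P(G^i),P(G'^i))^l$, possibly transposed.

Bound each entry by the product of the operator norms of its factors. For each $i$, the families $G^i$ and $G'^i$ are independent GOE families. Hölder's inequality and Lemma S5 therefore give
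$$
\sum_{\mathbf w}(\mathbb EZ_{\mathbf w})^2\le C^{\nu}N^{-2\nu}\varrho^{2(t-2\nu)} .
$$
Minkowski's inequality, applied to the expansion and to the integral over $\lambda$, proves the first claim.

*Conditioning.* Every product of the variables in the cumulant has $L^2$ norm at most $(Cr)^D$. The excluded event has probability at most $e^{-cN}$. Conditioning thus changes each $\kappa(\mathbf w)$ by at most $r^{CD}e^{-cN/2}$, and there are at most $C^D$ choices of $\mathbf w$. Since $D\log r=o(N)$, the total change is smaller than $N^{-D}\varrho^D$. ∎

### S2.4 Completion of the proof

View $\beta$ as a multigraph, and add an edge $uv$ to represent $\chi$. Since $\mathbb E\phi_{c_i}=0$, a product of edge variables has mean zero whenever some node has degree one in it. By the partition formula for cumulants, $\kappa_\beta=0$ unless $\beta$ is nonempty and every node of the augmented graph has degree at least two.

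Call $u$, $v$ and the nodes of degree at least three *branch nodes*. Then $\beta$ splits into $q\ge1$ paths between branch nodes, whose two ends may coincide, and $m\ge0$ isolated cycles. If there are $b$ branch nodes other than $u$ and $v$, counting degrees gives
$$
2q\ge2+3b. \tag{S7}
$$

Only partitions that keep each path and each cycle in one block contribute to the cumulant. Using $\mathbb E\phi_{c_i}\phi_{c_i}^\top=I$, we may average out the labels of all nodes that are not branch nodes. This gives
$$
\kappa_\beta=\theta^\beta\,\kappa\big(\chi,\ \phi_{c_{i_1}}^\top B_{w_1}\phi_{c_{j_1}},\dots,\phi_{c_{i_q}}^\top B_{w_q}\phi_{c_{j_q}},\ \operatorname{Tr}B_{w'_1},\dots,\operatorname{Tr}B_{w'_m}\big), \tag{S8}
$$
where the $w_l$ and $w'_l$ are the meta-paths read along the paths and cycles.

Apply the law of total cumulance, conditioning on $G$, and expand each bilinear form into entries. The traces are conditionally constant, so each forms its own block. A block containing only $\chi$ contributes zero. Thus the cumulant in (S8) is a linear combination of cumulants of the kind in Lemma S6, with coefficients that do not depend on the meta-paths.

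There are at most $(q+1)^{q+1}$ partitions and $r^{2q}$ choices of entries. A cumulant of $l$ variables bounded by $r$ is at most $(lr)^l$. The absolute values of the coefficients therefore sum to at most $(4D^2r^3)^{q+1}$.

It remains to count the graphs. Fix a meta-path $w$ from type $a'$ to type $a''$. The number of choices of interior nodes, multiplied by $\prod_{e\in w}\theta_e^2$, is at most $(n_{a'}n_{a''})^{-1/2}\le C/n$. For a cycle, the corresponding product is at most one.

There are at most $n^b$ choices of branch nodes, $(2D)^{2q}$ choices of the ends of the paths, and $D^{q+m}$ choices of lengths. By (S7), $n^{b-q}\le n^{-(q+2)/3}$. The factor $(1+o(1))^t$ in (S6) is absorbed by $\varrho^{2t}$. Lemma S6 now gives
$$
\mathbb E\Psi^2\le\sum_{q\ge1}\sum_{m\ge0}C^q\,n^{-(q+2)/3}(2D)^{2q}D^{q+m}(4D^2r^3)^{2q+2}(CD^2)^{2q+2m}N^{-2m}.
$$
The sum over $m$ is geometric with ratio $CD^5/N^2=o(1)$. Since $D\le K^{1/3}$, we have $CD^{11}r^6\le r^{10}$ and $D^4r^6\le r^8$ for large $n$. Using $r\le n^{1/40}$, we obtain
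$$
\mathbb E\Psi^2\le Cr^8n^{-2/3}\sum_{q\ge1}\big(r^{10}n^{-1/3}\big)^q=O(r^{18}/n)=o(n^{-1/2}).
$$
The Cauchy–Schwarz inequality applied to $\mathbb Ef\chi=\mathbb Ef\Psi$ completes the proof. ∎
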